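\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tu}{\tilde u}
\newcommand{\tb}{\tilde b}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\osc}{osc}

\title{\bf CONVERGENCE AND ACCURACY OF THE THERMOSTAT CONTROL OF A REACTION-DIFFUSION SYSTEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A dissipative equation $u_t-\Delta u=f(u)$, such as the Allen-Cahn equation, is controlled by $m$ thermostats. They read only the signs of the deviation from a time-independent reference state at finitely many points, and respond with time constants not exceeding $\beta$. It is assumed that $\beta\sup f'<1$ and that the power density exceeds an explicit threshold. In a $d$-dimensional cube, for a fine lattice of devices with a suitable positive definite profile, all solutions are proved to converge exponentially to one stationary state. Its uniform distance from the reference is, up to a constant factor, the least that any control of the same devices can achieve. For one fixed profile this distance is $O(m^{-s/d})$ for references whose even extension is of class $C^s$, $s\ge3$, and no $m$ fixed devices attain a better order on this class. In smooth domains, local arrangements of mesh $h$ are shown to reach the accuracy $O(h^2)$ in $L^1$, and for $d\le3$ suitable devices stabilize any equilibrium globally and exponentially. Constant references show that neither of the two thresholds can be improved in general.

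\medskip
\noindent\textit{AMS Subject Classification:} 35Q93, 35K57, 93D15, 41A46.

\section{Introduction}

Dudziuk and Niezg\'odka \cite{dn} proposed to regulate the reaction-diffusion equation
\begin{equation}
u_t-\Delta u=f(u)\label{free}
\end{equation}
by finitely many thermostats placed inside the domain $\Omega\subset\R^d$. For time-independent devices and weights, their closed loop reads
\begin{equation}
\left\{\begin{array}{ll}
u_t-\Delta u=f(u)+\sum_{j=1}^m g_j(x)\kappa_j(t)&\text{on }\Omega\times(0,\infty),\\[1mm]
\beta_j\dot\kappa_j+\kappa_j\in-\sum_{k=1}^n\alpha_{jk}\Sgn\big(u(x_k^*,t)-\tu(x_k^*)\big)&\text{for }j=1,\dots,m,\\[1mm]
\partial u/\partial n=0&\text{on }\partial\Omega\times(0,\infty),\\[1mm]
u(\cdot,0)=u_0,\quad\kappa_j(0)=a_j&\text{for }j=1,\dots,m.
\end{array}\right.\label{main}
\end{equation}
Here $\tu$ is the reference state, $g_j\ge0$ and $\beta_j>0$ are the profile and the time constant of the $j$-th device, $x_k^*\in\Omega$ are the measurement points, and $\Sgn$ is the sign function with $\Sgn0=[-1,1]$.

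The loop is meant to hold $u$ as near to $\tu$ as possible. What is proved in \cite{dn} is that solutions exist. Our objective is to show that the loop fulfils its purpose, and to determine how accurately. We require two explicit conditions, one on the power and one on the inertia of the devices. In a cube, a fine lattice of suitably shaped thermostats then performs, up to a constant factor, as well as a controller of the same devices which knows $f$ and the whole state and has unlimited power. For a particular shape, its worst-case error on classes of smooth references has the best order that any $m$ fixed devices can give.

The related literature falls into two groups. The first concerns thermostat models. It treats existence \cite{gs,hns,dn}, periodic solutions caused by hysteresis \cite{gt}, and stability of a one-dimensional heat equation with a single feedback loop \cite{gm}. The closest work is that of Dudziuk \cite{d}, who proved well-posedness for a variant of \eqref{main} with Lipschitz switching and averaged measurements. His simulations suggest that sufficiently many devices hold unstable states and make the process insensitive to its initial condition. We prove statements of this kind for \eqref{main}. Both \cite{dn} and \cite{d} ask for the best location of the devices. Theorem~\ref{th2} answers a long-time, worst-case version of this question in the cube, up to a constant.

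The second group concerns stabilization by finitely many actuators. Azouani and Titi \cite{at} use linear feedback, based for instance on nodal values in one dimension. Azmi, Kunisch and Rodrigues \cite{akr} globally stabilize free trajectories of a cubic equation in rectangles, $d\le3$, by saturated feedback from local averages with a sufficiently large bound. Selivanov and Fridman \cite{sf} obtain local and semi-global results in a cube for relays driven by sampled averages. See also \cite{po} for discontinuous feedback from point sensors in one dimension, and \cite{bc} for distributed sliding mode control. In these works the actuators have no first-order inertia. We know of no earlier global convergence theorem or optimal accuracy estimate for \eqref{main}.

Because of the inertia, a device keeps heating for a while after its sensor has become too warm, so the usual $L^2$ estimate of the error fails. We use instead the energy of an equation of second order in time. For relay systems of ordinary differential equations this idea is classical \cite{an,pop}. It requires, however, that each sensor measure the scalar product of the state with the profile of its device, and a point sensor does not do so in $L^2$. Our main step is the construction of another scalar product, in which this holds exactly while diffusion and reaction keep their $L^2$ estimates up to small errors.

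Section~\ref{s2} contains the assumptions and the theorems. In Section~\ref{s3} we construct the devices. The proofs occupy Section~\ref{s4}, and three technical lemmas are deferred to Section~\ref{s5}.

\section{Definition of solutions for system (\ref{main}) and the main theorems}\label{s2}

We write $\|\cdot\|_p$ for the $L^p$ norm and $A=-\Delta$ for the Neumann Laplacian. Our standing assumptions are the following.
\begin{enumerate}[(I)]
\item $\Omega$ is a bounded connected open set with $C^\infty$ boundary (a \emph{smooth domain}), or the cube $(0,1)^d$.
\item $f\in C^\infty(\R)$, $\sup f'<\infty$, and $\sgn(r)f(r)\to-\infty$ as $|r|\to\infty$.
\item $\tu\in C^2(\overline\Omega)$ and $\partial\tu/\partial n=0$.
\item $0\le g_j\in L^\infty(\Omega)$, $\alpha_{jk}\ge0$, $\sum_k\alpha_{jk}=1$, and $0<\beta_0\le\beta_j\le\beta$.
\item $u_0\in L^\infty(\Omega)$ and $|a_j|\le1$.
\end{enumerate}
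Functions on the cube are identified with their even extensions to the torus $\T=\R^d/(2\Z)^d$. Then (III) gives $\tu\in C^2(\T)$.

\begin{definition}
A couple $(u,\kappa)$ is a solution to \eqref{main} if $\kappa$ is locally Lipschitz on $[0,\infty)$ and satisfies its initial condition and, almost everywhere, its inclusions, and $u$ is a weak solution of the parabolic problem, bounded on bounded time intervals.
\end{definition}

Such $u$ is continuous for $t>0$, and $|\kappa_j|\le1$. Existence follows as in \cite{dn}. Alternatively, one may replace $\Sgn r$ by $\tanh(r/\ep)$ and pass to the limit, locally uniformly in $\kappa$ and $u$ and weakly-$*$ in the switching terms. Our results apply to every solution, so uniqueness is not needed.

Put
\[
F=\Delta\tu+f(\tu),\qquad K_*=\sup_{x\in\Omega,\ r\ne0}\ \sgn(r)\big[\Delta\tu(x)+f(\tu(x)+r)\big].
\]
Letting $r\to0^\pm$ and using (II), we see that $\|F\|_\infty\le K_*<\infty$. Each arrangement below has a parameter $K>0$, its power per unit volume. The two conditions on power and inertia are
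\begin{equation}
K>K_*,\qquad\beta\sup f'<1.\label{cond}
\end{equation}
For $f(r)=r-r^3$ and the unstable state $\tu=0$ they read $K>2/(3\sqrt3)$ and $\beta<1$.

We compare the thermostats with all other controllers by means of
\[
\mathcal E(\tu;g_1,\dots,g_m)=\inf\ \limsup_{t\to\infty}\|u(t)-\tu\|_\infty .
\]
The infimum is taken over the solutions of the parabolic problem in \eqref{main} with arbitrary $u_0\in L^\infty(\Omega)$ and \emph{arbitrary} locally bounded measurable $\kappa$.

\begin{definition}\label{lat}
A Schwartz function $\sigma\ge0$ on $\R^d$ is an admissible profile if it is even in each variable, $\int\sigma=1$, and $\hat\sigma(\eta)=\int\sigma(x)e^{-i\eta\cdot x}dx$ is nonnegative on $\R^d$ and positive on $[-\pi,\pi]^d$.

Let $\Omega$ be the cube and $1/h\in\mathbb N$. The lattice system of mesh $h$ has $m=n=h^{-d}$ and $\alpha_{jk}=\delta_{jk}$. Its points $x_j^*$ are the centres of the grid cubes of side $h$, and
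\[
g_j(x)=K\sum_y\sigma\Big(\frac{x-y}h\Big),
\]
where $y$ runs through $x_j^*$ and its images under repeated reflections in the faces of $\Omega$.
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{th1}
Let $\Omega$ be the cube, let $\sigma$ be admissible, and assume \eqref{cond}. There are $h_0,\gamma>0$ such that every lattice system of mesh $h\le h_0$ has a stationary solution $(\bar u,\bar\kappa)$ with the following properties.
\begin{enumerate}[a)]
\item $\bar u(x_j^*)=\tu(x_j^*)$ for all $j$, and every solution satisfies
\begin{equation}
\|u(t)-\bar u\|_\infty+|\kappa(t)-\bar\kappa|\le C'e^{-\gamma t},\qquad t\ge0,\label{conv}
\end{equation}
where $C'$ may depend on the system and on $\|u_0\|_\infty$.
\item $\|\bar u-\tu\|_\infty\le C_\sigma\,\mathcal E(\tu;g_1,\dots,g_m)$.
\item $\|\bar u-\tu\|_\infty\le C_\sigma h^2\operatorname{dist}_{L^\infty}\big(F,\operatorname{span}\{g_1,\dots,g_m\}\big)$. In particular, $\bar u=\tu$ if $\tu$ is an equilibrium of \eqref{free}.
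\end{enumerate}
The constant $C_\sigma$ depends only on $\sigma$.
\end{theorem}

For an integer $s\ge3$, let $\mathcal U_s$ be the set of functions on the cube whose even extensions belong to $C^s(\T)$ and have all partial derivatives of order at most $s$ bounded by $1$.

\begin{theorem}\label{th2}
Let $\Omega$ be the cube.
\begin{enumerate}[a)]
\item There is an admissible profile, depending only on $d$, with the following property. Let $\beta\sup f'<1$ and $K>\sup_{\tu\in\mathcal U_3}K_*$. Then for all sufficiently fine lattice systems, all $s\ge3$, all $\tu\in\mathcal U_s$ and all solutions,
\[
\lim_{t\to\infty}\|u(t)-\tu\|_\infty\le C_s\,m^{-s/d}.
\]
If in addition $F$ is real analytic on $\T$, the limit is at most $C_F\exp(-c_Fm^{1/d})$ with $c_F>0$.
\item For each $s\ge3$ there is $c_s>0$ such that, for all $m$ and all $g_1,\dots,g_m\in L^\infty(\Omega)$ of arbitrary sign,
\[
\sup_{\tu\in\mathcal U_s}\mathcal E(\tu;g_1,\dots,g_m)\ge c_s\,m^{-s/d}.
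\]
\end{enumerate}
\end{theorem}

In smooth domains we consider two kinds of irregular arrangements.

\begin{definition}
Let $0<h\le1$ and let $\Omega_1,\dots,\Omega_m$ be a partition of a smooth domain into sets of positive measure and of diameter at most $h$.
\begin{enumerate}[a)]
\item System \eqref{main} is local, of mesh $h$ and peak power $\Lambda$, if $\int g_j\ge K|\Omega_j|$, $\sum_jg_j\le\Lambda$, and each set $\Omega_j\cup\operatorname{supp}g_j\cup\{x_k^*:\alpha_{jk}>0\}$ has diameter at most $h$.
\item For $d\le3$, it is a resolvent system of mesh $h$ if $m=n$, $\alpha_{jk}=\delta_{jk}$, $x_j^*\in\Omega_j$ and $g_j=K|\Omega_j|(1+h^2A)^{-2}\delta_{x_j^*}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th3}
Let $\Omega$ be a smooth domain and assume \eqref{cond}.
\begin{enumerate}[a)]
\item For each $\Lambda$ there are $C,\gamma>0$ such that all solutions of all local systems of mesh $h$ and peak power $\Lambda$ satisfy
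\[
\|u(t)-\tu\|_1\le C\big(h^2+e^{-\gamma(t-t_1)}\big)\qquad\text{for }t\ge t_1:=\|u_0\|_\infty+2,
\]
and $\limsup_{t\to\infty}\|u(t)-\tu\|_\infty\le Ch^{4/(d+2)}$.
\item Let $d\le3$ and $F=0$. There are $h_0,\gamma>0$ such that \eqref{conv} holds, with $\bar u=\tu$ and $\bar\kappa=0$, for all solutions of all resolvent systems of mesh $h\le h_0$.
\end{enumerate}
\end{theorem}

Finally, adding devices does not in general compensate for a violation of \eqref{cond}.

\begin{theorem}\label{th4}
Let $\tu\equiv r_0$ be constant, $\sum_jg_j\equiv K$ and $\beta_j=\beta$. The number of devices, the measurement points and the weights are arbitrary.
\begin{enumerate}[a)]
\item If $K<K_*$, there is a stationary solution $u\equiv r_0+r$, where $r\ne0$ depends only on $f,r_0,K$.
\item If $K>K_*$ and $\beta f'(r_0)>1$, there is a spatially constant solution with $\limsup_{t\to\infty}|u(t)-r_0|\ge\delta$, where $\delta>0$ depends only on $f,r_0,\beta$.
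\end{enumerate}
\end{theorem}

The identity $\sum_jg_j\equiv K$ holds for the lattice systems of Theorem~\ref{th2} and for the local systems with $g_j=K\mathbf 1_{\Omega_j}$.

Below, $C$ and $c$ denote positive constants independent of $h$, of the particular system and of the solution. They may depend on $\Omega,f,\beta_0,\beta,K,\sigma$, on upper bounds for $\sum_jg_j$ and $\|\tu\|_{C^2}$, and on a lower bound for $K-K_*$. We put $t_0=\|u_0\|_\infty+1$ and $t_1=t_0+1$.

\section{Construction of the control devices}\label{s3}

Even reflection turns a solution of a lattice system into a solution of the analogous system on $\T$, with one device at each point of a lattice $\Gamma\subset\T$. We shall work with the latter system. We normalize the measure of $\T$ to be $1$, and in Fourier series we place the origin at a point of $\Gamma$. For a function $\mu$ on $\Gamma$, extended periodically, let
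\[
S\mu=\sum_{y\in h\Z^d}\mu_y\,\sigma\Big(\frac{\cdot-y}h\Big),\qquad
\hat\mu(\xi)=\frac1{\#\Gamma}\sum_{y\in\Gamma}\mu_ye^{-i\xi\cdot y},\quad\xi\in\pi\Z^d.
\]
The control term is $KS\kappa$, and $\|\nabla^iS\mu\|_\infty\le C_ih^{-i}\max|\mu_y|$ for $i\ge0$.

Let $Z=\pi\Z^d\cap[-\pi/h,\pi/h)^d$, and let $\xi'\in Z$ be the representative of $\xi$ modulo $(2\pi/h)\Z^d$. Then $|\xi'|\le|\xi|$, and $|\xi|\ge\pi/h$ for $\xi\notin Z$. With $b(\xi)=\hat\sigma(h\xi)$ we have
\begin{equation}
\widehat{S\mu}(\xi)=b(\xi)\hat\mu(\xi'),\qquad
\frac1{\#\Gamma}\sum_{y\in\Gamma}\mu_y\psi(y)=\sum_\xi\hat\mu(\xi')\overline{\hat\psi(\xi)}\label{four}
\end{equation}
for real $\psi$ with summable Fourier coefficients.

The Gaussian $\pi^{-d/2}e^{-|x|^2}$ is admissible. So is $\varphi*\varphi$ for a smooth radial probability density $\varphi$ with small support. In the latter case the devices are disjoint and can fill an arbitrarily small fraction of $\Omega$.

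For Theorem~\ref{th2}, take an even $\varphi\in C_c^\infty(\R)$ which is positive on $(-3\pi/4,3\pi/4)$ and zero elsewhere, and put
\begin{equation}
\sigma(x)=\text{const}\cdot\prod_{i=1}^d\hat\varphi(x_i)^2,\qquad\int\sigma=1.\label{univ}
\end{equation}
Then $\hat\sigma$ is a positive multiple of $\prod_i(\varphi*\varphi)(\eta_i)$. It is positive on $(-3\pi/2,3\pi/2)^d$ and zero elsewhere, so $\sigma$ is admissible. If $\max_i|\xi_i|\le\pi/(2h)$, then $b$ vanishes at all other frequencies congruent to $\xi$, and $S$ maps $(e^{i\xi\cdot y})_y$ to $b(\xi)e^{i\xi\cdot x}$. Hence $\sum_jg_j\equiv K$, and the span of the $g_j$ contains all trigonometric polynomials with these frequencies that are even with respect to the faces of the cube.

For resolvent systems, let $p_t$ be the Neumann heat kernel. Then
\[
g_j(x)=K|\Omega_j|\int_0^\infty\tau e^{-\tau}p_{h^2\tau}(x,x_j^*)\,d\tau.
\]
The standard bound $0\le p_t(x,y)\le C(1+t^{-d/2})e^{-c|x-y|^2/t}$ and $d\le3$ give
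\[
0\le g_j(x)\le C|\Omega_j|h^{-d}e^{-c|x-x_j^*|/h}\le Ch^{-d}\int_{\Omega_j}e^{-c|x-y|/h}dy .
\]
Thus $\sum_jg_j\le C$ for all three kinds of systems, and the a priori bounds of Lemma~\ref{bounds} apply to them.

\section{The proofs of the theorems}\label{s4}

We first show that convergence follows from a list of properties of a scalar product and of a stationary solution (Subsection~\ref{ss1}). For lattice systems these two objects are constructed in Subsections~\ref{ss2} and~\ref{ss3}. The remaining subsections complete the proofs.

\subsection{The convergence argument}\label{ss1}

The following lemma describes one device. It also reduces different time constants to the single value $\beta$.

\begin{lemma}\label{dev}
Let $y,\kappa$ be locally Lipschitz scalar functions with $|\kappa|\le1$ and $\beta'\dot\kappa+\kappa=v\in-\Sgn y$ a.e., where $\beta_0\le\beta'\le\beta$. Put
\[
\theta=\beta/\beta'-1,\qquad\nu=\beta\dot\kappa+\kappa,\qquad q=|y|+\theta(|y|+\kappa y).
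\]
Then, almost everywhere, $|\nu|\le C$, $|y|\le q\le C|y|$, $\nu y=-q$ and $\nu\dot y\le-\dot q$.
\end{lemma}

\begin{proof}
We have $\nu=v+\theta(v-\kappa)$ and $vy=-|y|$, which gives the first three assertions. Since $\dot y=0$ a.e.\ on $\{y=0\}$, we also have $\frac d{dt}|y|=-v\dot y$ a.e. Therefore $\dot q=-\nu\dot y+\theta\dot\kappa y$, and $\beta'\dot\kappa y=-(|y|+\kappa y)\le0$.
\end{proof}

For the rest of this subsection, the domain is a smooth domain or $\T$. We suppose that $m=n$, $\alpha_{jk}=\delta_{jk}$, $\sum_jg_j\le C$, and $x_j^*\in\Omega_j$ for a partition $(\Omega_j)$ into sets of positive measure.

Let $H$ be a Hilbert space continuously embedded in the continuous functions. We suppose that its scalar product $D$ is diagonal in an $L^2$-orthonormal eigenbasis of $A$, with weights at least $1$ and with weight $1$ on the constants. Write
\[
|\phi|_0^2=D(\phi,\phi),\qquad|\phi|_1^2=D(\phi,\phi)+D(A\phi,\phi).
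\]
Since $A$ has a spectral gap,
\begin{equation}
\|\phi\|_2\le|\phi|_0,\qquad|\phi|_1^2\le C\big(D(A\phi,\phi)+\|\phi\|_2^2\big).\label{gap}
\end{equation}
Let $Q$ be a symmetric bilinear form on $H$ and let $0<\ep\le1$. In the following hypotheses, $\phi,\psi\in H$ are arbitrary functions for which the expressions are defined.
\begin{itemize}
\item[(H0)] For $t\ge t_1$, the functions $u$, $Au$, $u_t$ are bounded in $H^1(t,t+1;H)$. The bound may depend on the system, but not on $t$ or the solution.
\item[(H1)] $g_j\in H$ and $Q(g_j,\psi)=K|\Omega_j|\psi(x_j^*)$.
\item[(H2)] $|(Q-D)(\phi,\psi)|\le\ep|\phi|_0|\psi|_0$ and $|(Q-D)(A\phi,\psi)|\le\ep|\phi|_1|\psi|_1$.
\item[(H3)] Let $a=\int_0^1f'(\tau u_1+(1-\tau)u_2)\,d\tau$, where $u_1,u_2$ are states of solutions after their times $t_0$. Then $aH\subset H$ and $|Q(a\phi,\psi)-\int a\phi\psi|\le\ep|\phi|_1|\psi|_1$.
\item[(H4)] $\sum_j\int_{\Omega_j}|\phi-\phi(x_j^*)|^2\le\ep|\phi|_1^2$.
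\item[(H5)] There is a stationary solution $(\bar u,\bar\kappa)$ such that, for all $j$, $\bar u(x_j^*)=\tu(x_j^*)$ and $|\bar u-\tu|+|K\bar\kappa_j+F|\le\ep$ on $\Omega_j$.
\end{itemize}

\begin{proposition}\label{crit}
Assume \eqref{cond}. There are $\ep_0,\gamma>0$, with the same dependence on the data as $C$, such that (H0)--(H5) with $\ep\le\ep_0$ imply \eqref{conv} for every solution.
\end{proposition}

\begin{proof}
Let $t\ge t_1$ and put $z=u-\bar u$, $w=u_t$ and $y_j=z(x_j^*)$. By (H5), $y_j$ is the deviation read by the $j$-th sensor. Let $\nu_j,q_j$ be given by Lemma~\ref{dev}, and let
\[
\Phi(x,r)=f(\bar u(x)+r)-f(\bar u(x)),\qquad\Psi(x,r)=\int_0^r\Phi(x,\tau)\,d\tau.
\]
Applying $1+\beta\partial_t$ to the equation for $z$, we obtain
\begin{equation}
\beta w_t+\beta Aw+w-\beta f'(u)w+Az-\Phi(\cdot,z)=U:=\sum_jg_j(\nu_j-\bar\kappa_j).\label{wave}
\end{equation}
Put $P=K\sum_j|\Omega_j|(q_j+\bar\kappa_jy_j)$. By (H1) and Lemma~\ref{dev},
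\begin{equation}
Q(U,z)=-P,\qquad Q(U,w)\le-\dot P.\label{pass}
\end{equation}

\emph{Step 1: the relays dominate the reaction.}
By Lemma~\ref{bounds}, $|z|\le2R_0$. Put $J_j(r)=K(|r|+\bar\kappa_jr)$. Since $K|\bar\kappa_j|\le K_*+\ep$, for small $\ep$ we have
\[
c|r|\le J_j(r)\le2K|r|,\qquad\sum_j|\Omega_j|J_j(y_j)\le P.
\]
For $x\in\Omega_j$ and $|r|\le2R_0$, the definition of $K_*$ and (H5) yield
\[
r\Phi(x,r)\le K_*|r|-F(x)r+C\ep|r|\le J_j(r)-(K-K_*-C\ep)|r|\le(1-\delta)J_j(r),
\]
where $\delta=(K-K_*)/(4K)$. As $J_j$ is positively homogeneous, $\Psi(x,r)$ obeys the same final bound.

Take $r=z(x)$. If $|r-y_j|\le\delta|y_j|$, then $J_j(r)\le(1+\delta)J_j(y_j)$. Otherwise $|r|\le(1+\delta^{-1})|r-y_j|$, and we use $|r\Phi|+|\Psi|\le Cr^2$. In both cases
\[
\max\{r\Phi(x,r),\Psi(x,r)\}\le(1-\delta^2)J_j(y_j)+C|r-y_j|^2.
\]
Integration and (H4) give
\begin{equation}
\max\Big\{\int z\Phi(\cdot,z),\ \int\Psi(\cdot,z)\Big\}\le(1-\delta^2)P+C\ep|z|_1^2.\label{dom}
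\end{equation}
Since $y_j^2\le CJ_j(y_j)$, (H4) also gives $\|z\|_2^2\le CP+2\ep|z|_1^2$. Hence, by \eqref{gap} and for small $\ep$,
\begin{equation}
|z|_1^2\le CX,\qquad\text{where }X:=D(Az,z)+P.\label{X}
\end{equation}

\emph{Step 2: decay of the energy.}
Put $Y=|w|_1^2$ and
\[
E=\frac\beta2Q(w,w)+\frac12D(Az,z)+P-\int\Psi(\cdot,z),\qquad V=\beta Q(w,z).
\]
These two functions are locally absolutely continuous by (H0). By (H2), \eqref{dom} and \eqref{X},
\[
c(|w|_0^2+X)\le E\le C(|w|_0^2+X),\qquad|V|\le CE.
\]
We pair \eqref{wave} with $w$ in the form $Q$ and use \eqref{pass}, (H2) and (H3). The last applies both to $f'(u)w$ and to $\Phi(\cdot,z)$. This gives
\[
\dot E\le-\beta D(Aw,w)-|w|_0^2+\beta\int f'(u)w^2+C\ep(Y+|z|_1^2)\le-cY+C\ep X,
\]
because $\beta\sup f'<1$ and $\|w\|_2\le|w|_0$. Pairing \eqref{wave} with $z$ in the same way, and using \eqref{dom} and \eqref{X}, we get
\[
\dot V\le CY+C|w|_1|z|_1-D(Az,z)-P+\int z\Phi(\cdot,z)+C\ep|z|_1^2\le CY-cX.
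\]
For small $\ep$, Lemma~\ref{ode} shows that $E$ decays exponentially, at a rate independent of the system. By (H0), $E(t_1)$ is bounded independently of the solution.

Thus $z$ and $w$ decay exponentially in $H$, and so uniformly. The $g_j$ are linearly independent by (H1). Testing $\sum_jg_j(\kappa_j-\bar\kappa_j)=w+Az-\Phi(\cdot,z)$ with finitely many eigenfunctions of $A$ therefore gives the decay of $\kappa-\bar\kappa$. The interval $[0,t_1]$ is covered by enlarging $C'$.
\end{proof}

\subsection{Construction of the scalar product}\label{ss2}

By \eqref{four}, the Fourier weights $1/b$ formally give (H1). They cannot be used, since $b$ decays rapidly and may vanish. We cut them off and then restore (H1) by a correction which couples each frequency $\xi$ to $\xi'$.

\begin{lemma}\label{form}
For a lattice system on $\T$ with small $h$, and with the grid cubes as the sets $\Omega_j$, there are $H,D,Q$ satisfying (H0)--(H4) with $\ep=Ch^{1/2}$.
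\end{lemma}

\begin{proof}
Fix an integer $N>d/2+1$ and let $H=H^N(\T)$. Then (H0) follows from Lemma~\ref{bounds}. Put
\[
\omega(\xi)=(1+h^2|\xi|^2)^{-N},\qquad
\tb=\begin{cases}b&\text{on }Z,\\ b+h^3\omega&\text{outside }Z.\end{cases}
\]
We have $b\ge c$ on $Z$, $\tb(0)=1$ and $ch^3\omega\le\tb\le C\omega$. As $\sigma$ is a probability density, $\sup_{|\eta|\ge\pi}\hat\sigma(\eta)<1$, so $\tb\le1$ for small $h$. The scalar product
\[
D(\phi,\psi)=\operatorname{Re}\sum_\xi\frac{\hat\phi(\xi)\overline{\hat\psi(\xi)}}{\tb(\xi)}
\]
is diagonal in the real trigonometric basis and is of the required kind. For $\xi\notin Z$ let $\rho(\xi)=h^3\omega(\xi)/(\tb(\xi)b(\xi'))$. Define $Q=D+R$, where $R$ is the symmetric form
\[
R(\phi,\psi)=\operatorname{Re}\sum_{\xi\notin Z}\rho(\xi)\Big[\hat\phi(\xi')\overline{\hat\psi(\xi)}+\hat\phi(\xi)\overline{\hat\psi(\xi')}-\frac{b(\xi)}{b(\xi')}\hat\phi(\xi')\overline{\hat\psi(\xi')}\Big].
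\]

\emph{Proof of (H1).} For $\phi=S\mu$ the last two terms in the bracket cancel. Moreover, $b(\xi)/\tb(\xi)+\rho(\xi)b(\xi')=1$ outside $Z$. Hence $Q(S\mu,\psi)=\sum_\xi\hat\mu(\xi')\overline{\hat\psi(\xi)}$, which by \eqref{four} is (H1).

\emph{Proof of (H2).} We have $\rho^2\tb+\rho b\le Ch^3\omega$. By the choice of $N$, for every $\eta\in Z$,
\[
\sum_{\xi\notin Z,\ \xi'=\eta}\rho^2\tb\,(1+h^2|\xi|^2)\le Ch^3,\qquad
\sum_{\xi\notin Z,\ \xi'=\eta}\rho b\le Ch^3.
\]
The Cauchy-Schwarz inequality now gives
\begin{align*}
\sum_{\xi\notin Z}\rho\,|\hat\phi(\xi')||\hat\psi(\xi)|&\le Ch^{3/2}\|\phi\|_2|\psi|_0,\\
\sum_{\xi\notin Z}\rho\,|\xi|^2|\hat\phi(\xi')||\hat\psi(\xi)|&\le Ch^{1/2}\|\phi\|_2|\psi|_1 .
\end{align*}
We use these bounds, also with $\phi$ and $\psi$ exchanged, for the first two terms of $R$, and the bound on $\sum\rho b$ for the third. Since $|\xi'|\le|\xi|$, it follows that
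\begin{equation}
|R(\phi,\psi)|\le Ch^{3/2}|\phi|_0|\psi|_0,\qquad|R(A\phi,\psi)|\le Ch^{1/2}|\phi|_1|\psi|_1.\label{Rb}
\end{equation}

\emph{Proof of (H3).} Introduce the auxiliary norm
\[
\|\phi\|_*^2=\sum_\xi\frac{1+|\xi|^2}{\omega(\xi)}|\hat\phi(\xi)|^2\le C|\phi|_1^2 .
\]
Uniformly in $h$, this square is comparable to $\|\phi\|_2^2+\sum_{i=0}^Nh^{2i}\|\nabla^{i+1}\phi\|_2^2$. By Lemma~\ref{bounds} and the chain rule, $\|a\|_\infty\le C$ and $\|\nabla^{i+1}a\|_\infty\le Ch^{-i}$ for $0\le i\le N$. The Leibniz rule then shows that $G=a\phi$ satisfies
\[
\|G\|_*\le C\|\phi\|_*\le C|\phi|_1.
\]
On $Z$ we have $0\le1/\tb-1\le Ch|\xi|$. Outside $Z$ we have $1/\tb\le h^{-3/2}(\omega\tb)^{-1/2}$ and $h|\xi|\ge\pi$. Hence, for all $\xi$,
\[
0\le\frac1\tb-1\le Ch^{1/2}\,\frac{1+|\xi|^2}{(\omega\tb)^{1/2}},\qquad
\frac1\tb\le\frac Ch\,\frac{1+|\xi|^2}\omega .
\]
The first inequality gives $|D(G,\psi)-\int G\psi|\le Ch^{1/2}\|G\|_*|\psi|_1$. The second gives $|G|_0\le Ch^{-1/2}\|G\|_*$, so that $|R(G,\psi)|\le Ch\|G\|_*|\psi|_0$ by \eqref{Rb}. This proves (H3).

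\emph{Proof of (H4).} The Sobolev and Poincar\'e inequalities, scaled to cubes of side $h$, bound the left-hand side of (H4) by
\[
C\sum_{i=0}^Nh^{2i+2}\|\nabla^{i+1}\phi\|_2^2\le Ch^2|\phi|_1^2.\qedhere
\]
\end{proof}

\subsection{Construction of the stationary solution}\label{ss3}

A stationary state which agrees with $\tu$ on $\Gamma$ solves an interpolation problem. We treat its linear part by the Fourier method of cardinal interpolation \cite{sch}.

\begin{lemma}\label{interp}
For every $G\in L^\infty(\T)$ and every function $\zeta$ on $\Gamma$, there is a unique couple $(\phi,\mu)$, with $\phi$ continuous, such that
\[
A\phi=G+S\mu,\qquad\phi|_\Gamma=\zeta.
\]
It satisfies
\begin{equation}
\|\phi\|_\infty\le C_1\big(\max|\zeta|+h^2\|G\|_\infty\big).\label{stab}
\end{equation}
If $\zeta=0$, then $\mu_y=-\int_{\R^d}\chi(x)G(y-hx)\,dx$, where $\chi\in L^1(\R^d)$ and $\int\chi=1$. Both $C_1$ and $\chi$ depend only on $\sigma$.
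\end{lemma}

\begin{proof}
Consider the $2\pi\Z^d$-periodic function
\[
\Theta(\eta)=\Big(\sum_{l\in\Z^d}\frac{\hat\sigma(\eta+2\pi l)}{|\eta+2\pi l|^2}\Big)^{-1}.
\]
In a neighbourhood of $[-\pi,\pi]^d$,
\[
\frac{\Theta(\eta)}{|\eta|^2}=\Big(\hat\sigma(\eta)+|\eta|^2\sum_{l\ne0}\frac{\hat\sigma(\eta+2\pi l)}{|\eta+2\pi l|^2}\Big)^{-1}.
\]
By admissibility, this is smooth and equals $1$ at the origin. Thus $\Theta$ is smooth, vanishes on $2\pi\Z^d$, and equals $\sum_l\vartheta_le^{il\cdot\eta}$ with $\sum|\vartheta_l|<\infty$.

Define $\chi$ by $\hat\chi=\Theta/|\eta|^2$, and let $\varphi\in C_c^\infty$ equal $1$ near the origin. Then $\varphi\hat\chi\in C_c^\infty$. The function $(1-\varphi)|\eta|^{-2}$ is a symbol of negative order, hence the transform of an integrable function, and multiplication by $\Theta$ preserves this property. So $\chi\in L^1$ and $\int\chi=1$.

Let $G$ be smooth. For $\xi\ne0$ the equation means $\hat\phi(\xi)=(\hat G(\xi)+b(\xi)\hat\mu(\xi'))/|\xi|^2$. The condition on $\Gamma$ means $\sum_{\xi'=\eta}\hat\phi(\xi)=\hat\zeta(\eta)$ for $\eta\in Z$. For $\eta\ne0$ it is therefore equivalent to
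\[
\hat\mu(\eta)=h^{-2}\Theta(h\eta)\hat\zeta(\eta)-\sum_{\xi'=\eta}\hat\chi(h\xi)\hat G(\xi).
\]
For $\eta=0$ this formula reads $\hat\mu(0)=-\hat G(0)$, which is the equation at $\xi=0$. The one remaining condition determines $\hat\phi(0)$. So there is exactly one solution, and
\[
\mu_y=h^{-2}\sum_l\vartheta_l\zeta_{y+hl}-\int_{\R^d}\chi(x)G(y-hx)\,dx.
\]
Consequently $\|\Delta\phi\|_\infty\le C(\|G\|_\infty+h^{-2}\max|\zeta|)$. The interpolation inequality $\|\nabla\phi\|_\infty^2\le C\|\phi\|_\infty\|\Delta\phi\|_\infty$ gives
\[
\|\phi\|_\infty\le\max|\zeta|+\sqrt d\,h\|\nabla\phi\|_\infty\le\max|\zeta|+\tfrac12\|\phi\|_\infty+Ch^2\|\Delta\phi\|_\infty ,
\]
and \eqref{stab} follows. All constants here depend only on $\sigma$. For $G\in L^\infty$, existence and the formulas follow by mollification and compactness. Uniqueness follows from the case $G=0$.
\end{proof}

Write $\mathcal TG=\phi$ for the solution with $\zeta=0$. Then $\|\mathcal T\|\le C_1h^2$, and $\mathcal TS\mu=0$ by uniqueness. Put $\mathcal N(\phi)=f(\tu+\phi)-f(\tu)$. For small $h$, the map $\phi\mapsto\mathcal T(F+\mathcal N(\phi))$ sends the unit ball of $C(\T)$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $\bar z$ satisfies, for some $\bar\kappa$,
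\begin{equation}
A\bar z=F+\mathcal N(\bar z)+KS\bar\kappa,\quad\bar z|_\Gamma=0,\quad
\|\bar z\|_\infty\le2C_1h^2\inf_\mu\|F-S\mu\|_\infty.\label{stat}
\end{equation}
By uniqueness, $\bar z$ and $\bar\kappa$ are invariant under the reflections in the faces of the cube.

Let $\varpi$ be the modulus of continuity of $F$. For $x$ in the grid cube centred at $y$, the last assertion of Lemma~\ref{interp} gives
\[
|K\bar\kappa_y+F(x)|\le\int_{\R^d}|\chi(x')|\,\varpi\big(h|x'|+\sqrt d\,h\big)\,dx'+Ch^2 .
\]
The right-hand side tends to $0$ with $h$. Since $\|F\|_\infty\le K_*<K$, we get $|\bar\kappa_y|<1$ for small $h$, and so $\bar\kappa_y\in-\Sgn0$. Thus $(\bar u,\bar\kappa)$, with $\bar u=\tu+\bar z$, is a stationary solution. It satisfies (H5) with $\ep\to0$ as $h\to0$, uniformly for $\tu\in\mathcal U_3$ under the assumptions of Theorem~\ref{th2}~a).

\subsection{Conclusion of the proofs for the cube}

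\begin{proof}[Proof of Theorem~\ref{th1}]
Assertion a) follows from Proposition~\ref{crit}, Lemma~\ref{form} and the preceding construction. Assertion c) follows from \eqref{stat}.

To prove b), we may assume that $\mathcal E<1$, since $\|\bar z\|_\infty\le1$. Let $u$ correspond to an arbitrary control, and suppose that $\|u(t)-\tu\|_\infty\le\delta\le1$ for large $t$. For large $T$, the average $z_T=T^{-1}\int_T^{2T}(u-\tu)\,dt$ satisfies
\[
Az_T=F+G_T+S\mu_T,\qquad\|z_T\|_\infty\le\delta,\qquad\|G_T\|_\infty\le C\delta+2/T,
\]
with some $\mu_T$. Estimate \eqref{stab} does not involve $\mu$. Applied to $\bar z-z_T$, it yields
\[
\|\bar z-z_T\|_\infty\le C_1\delta+Ch^2\big(\|\bar z\|_\infty+\delta+1/T\big).
\]
Taking $h_0$ so small that $Ch_0^2\le1/2$ and letting $T\to\infty$, we obtain $\|\bar z\|_\infty\le(2C_1+3)\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
a) Use the profile \eqref{univ}. The choice of $h_0$ above is uniform on $\mathcal U_3$, which contains every $\mathcal U_s$. For $\tu\in\mathcal U_s$ we have $\|F\|_{C^{s-2}}\le C_s$. By Jackson's theorem, $F$ is within $C_sh^{s-2}$ of a trigonometric polynomial with frequencies $\max_i|\xi_i|\le\pi/(2h)$. By symmetrization we may take it even, and then it lies in the span of the $g_j$. Theorem~\ref{th1}~c) gives the bound $C_sh^s=C_sm^{-s/d}$. If $F$ is analytic, its Fourier coefficients decay exponentially, and we use a partial sum instead.

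b) We adapt the usual argument for lower bounds on widths \cite{pin}. Fix $0\ne\varphi\in C_c^\infty(\Omega)\cap\mathcal U_s$ with $\int\varphi=0$. Divide $\Omega$ into more than $m$ cubes of side $\ell$, where $c\,m^{-1/d}\le\ell\le\ell_0$ and $\ell_0$ is a small constant. Let $\varphi_i$ be the copies of $\varphi$ rescaled to these cubes. There is a function $\psi=\sum_i\mu_i\varphi_i$, with $\sum|\mu_i|=1$, orthogonal to all $g_j$. Put
\[
\tu=\ell^s\sum_i\sgn(\mu_i)\varphi_i\in\mathcal U_s .
\]
Suppose that some control gives $\|u(t)-\tu\|_\infty\le\delta\ell^s$ for large $t$, where $\delta\le1$. For these $t$,
\[
\frac d{dt}\int u\psi=\int u\Delta\psi+\int(f(u)-f(0))\psi\le\ell^{s+d-2}\big(-\|\nabla\varphi\|_2^2+C\delta+C\ell^2\big),
\]
with $C$ depending only on $f$ and $\varphi$. If $\delta$ and $\ell_0$ are small, the right-hand side is a negative constant. This contradicts the boundedness of $u$.
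\end{proof}

\subsection{Smooth domains}

For a continuous function $\phi$, let $\osc_h\phi(x)$ be its oscillation on $\{x'\in\overline\Omega:|x'-x|\le h\}$.

\begin{proof}[Proof of Theorem~\ref{th3}]
a) Put $z=u-\tu$, $w=u_t$ and $y_k=z(x_k^*)$. Write $\beta_j\dot\kappa_j+\kappa_j=\sum_k\alpha_{jk}v_{jk}$ with $v_{jk}\in-\Sgn y_k$. The $v_{jk}$ can be chosen measurable by giving, for each $j$, a common value to those with $y_k(t)=0$. Then $\kappa_j=\sum_k\alpha_{jk}\kappa_{jk}$, where $\beta_j\dot\kappa_{jk}+\kappa_{jk}=v_{jk}$ and $\kappa_{jk}(0)=a_j$. For $t\ge t_1$, let $\nu_{jk},q_{jk}$ be given by Lemma~\ref{dev}, and put
\[
U=\sum_{j,k}\alpha_{jk}\nu_{jk}g_j,\qquad P=\sum_{j,k}\alpha_{jk}q_{jk}\int g_j,\qquad\Phi(x,r)=\Delta\tu(x)+f(\tu(x)+r).
\]
With these $z,U,\Phi$, the left-hand side of \eqref{wave} again equals $U$. Replace the values of $z$ and $w$ on $\Omega_j\cup\operatorname{supp}g_j$ by their values at $x_k^*$. By Lemma~\ref{dev},
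\begin{gather*}
\int Uw\le-\dot P+C\|\osc_hw\|_1,\qquad\int Uz\le-P+C\|\osc_hz\|_1,\\
K\|z\|_1\le P+K\|\osc_hz\|_1.
\end{gather*}
By Lemmas~\ref{bounds} and~\ref{osc}, $\|\osc_h\phi\|_1\le C(h\|\nabla\phi\|_2+h^2)$ for $\phi=z$ and $\phi=w$.

Put $\Psi(x,r)=\int_0^r\Phi(x,\tau)\,d\tau$, $X=\|\nabla z\|_2^2+P+h^2$ and $Y=\|w\|_{H^1}^2$. Since $z$ is bounded, $\|z\|_2^2+|\int\Psi(\cdot,z)|\le C\|z\|_1\le CX$. By the definition of $K_*$,
\[
\max\Big\{\int z\Phi(\cdot,z),\int\Psi(\cdot,z)\Big\}\le K_*\|z\|_1\le\frac{K_*}KP+\frac14\|\nabla z\|_2^2+Ch^2.
\]
Hence, for a large constant $C_2$,
\[
E=\frac\beta2\|w\|_2^2+\frac12\|\nabla z\|_2^2+P-\int\Psi(\cdot,z)+C_2h^2
\]
is comparable to $\|w\|_2^2+X$, and $V=\beta\int wz$ satisfies $|V|\le CE$. Testing the equation in $L^2$ with $w$ and with $z$ gives
\begin{align*}
\dot E&\le-\beta\|\nabla w\|_2^2-(1-\beta\sup f')\|w\|_2^2+C(h\|\nabla w\|_2+h^2)\le-cY+Ch^2,\\
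\dot V&\le CY+C\sqrt{XY}-cX+Ch^2\le CY-\tfrac c2X+Ch^2 .
\end{align*}
Since $E(t_1)\le C$, Lemma~\ref{ode} proves the $L^1$ estimate. For $0<\tau\le1$, the Duhamel formula gives $\|z(t)\|_\infty\le C\tau^{-d/2}\|z(t-\tau)\|_1+C\tau$. The choice $\tau=h^{4/(d+2)}$ proves the uniform estimate.

b) We apply Proposition~\ref{crit} with
\[
H=\{\phi\in H^2(\Omega):\partial\phi/\partial n=0\},\quad Q(\phi,\psi)=D(\phi,\psi)=\int(1+h^2A)\phi\,(1+h^2A)\psi.
\]
As $d\le3$, $H$ embeds in $C(\overline\Omega)$. Hypothesis (H1) is the definition of $g_j$, (H2) is trivial, and (H5) holds with $(\bar u,\bar\kappa)=(\tu,0)$.

By Lemma~\ref{bounds}, the coefficient $a$ in (H3) is bounded together with $\nabla a$ and $\Delta a$, and $\partial a/\partial n=0$. So $aH\subset H$ and $|a\phi|_0\le C|\phi|_0$. The inequality $(1+h^2\lambda)^2-1\le2h\sqrt\lambda\,(1+h^2\lambda)^2$, valid for $\lambda\ge0$, then gives (H3) with $\ep=Ch$.

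For (H4), extend $\phi$ to $\R^d$ by an operator bounded in $H^1$ and $H^2$. The Sobolev and Poincar\'e inequalities on balls of radius $h$, integrated over the centres, give
\[
\|\osc_h\phi\|_2^2\le C\big(h^2\|\phi\|_{H^1}^2+h^4\|\phi\|_{H^2}^2\big)\le Ch^2|\phi|_1^2 .
\]

It remains to check (H0). The function $w=u_t$ solves $w_t+Aw=f'(u)w+\sum_jg_j\dot\kappa_j$. Maximal regularity in $L^2(\Omega)$ bounds $w$, and therefore this right-hand side, in $L^2(t,t+1;H)$ for $t\ge t_0+\frac12$. Maximal regularity in $H$ then bounds $w_t$ and $Aw$ in the same space for $t\ge t_1$. Together with $Au=f(u)-w+\sum_jg_j\kappa_j$, this gives (H0).
\end{proof}

\begin{remark}
The order $h^2$ in a) cannot be improved for the class of local systems. Suppose that $F\ge c$ on $ch^{-d}$ disjoint balls of radius $ch$ in $\Omega$ which meet no support of a device. Let $\psi$ be the sum of rescaled nonnegative bumps of height $1$ in these balls. Then $\frac d{dt}\int z\psi\ge c-Ch^{-2}\|z\|_1$, and so $\limsup_{t\to\infty}\|z\|_1\ge ch^2$.
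\end{remark}

\subsection{Sharpness of the thresholds}

\begin{proof}[Proof of Theorem~\ref{th4}]
Every solution of
\begin{equation}
\dot y=f(r_0+y)+K\kappa,\qquad\beta\dot\kappa+\kappa\in-\Sgn y,\qquad|\kappa(0)|\le1,\label{hom}
\end{equation}
gives a solution $u=r_0+y$, $\kappa_j=\kappa$ of \eqref{main}.

a) The function $\sgn(r)f(r_0+r)$ exceeds $K$ at some $r\ne0$ and tends to $-\infty$ as $|r|\to\infty$. It therefore equals $K$ at some $r\ne0$. Take $y=r$ and $\kappa=-\sgn r$.

b) Take a solution of \eqref{hom} with $y(0)\ne0$. It exists by the approximation described in Section~\ref{s2}. It is bounded, and $\dot y$ is Lipschitz. The function
\[
E=\frac\beta2\dot y^2+K|y|-\int_0^yf(r_0+r)\,dr\ge\frac\beta2\dot y^2+(K-K_*)|y|
\]
satisfies $\dot E=(\beta f'(r_0+y)-1)\dot y^2$. By the Gronwall inequality, $E>0$ at all times.

Choose $\delta>0$ such that $\beta f'>1$ on $[r_0-\delta,r_0+\delta]$, and suppose that $|y|\le\delta$ for large $t$. Then $E$ eventually increases to a finite positive limit and $\int^\infty\dot y^2<\infty$, so $\dot y\to0$. Consequently $y$ eventually stays away from $0$, and $\kappa+\sgn y\to0$. But then $\limsup\sgn(y)\dot y\le K_*-K<0$, which contradicts $\dot y\to0$.
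\end{proof}

\section{Appendix}\label{s5}

We use standard linear parabolic theory on a smooth domain or on $\T$ (see \cite{lsu,lun}). It includes the comparison principle, maximal $L^2$ regularity, and the following bounds for $0<t\le1$, $1\le p\le\infty$ and $0\le i\le3$:
\begin{equation}
\|e^{-tA}\phi\|_\infty\le Ct^{-d/(2p)}\|\phi\|_p,\qquad\|e^{-tA}\phi\|_{C^i}\le Ct^{-i/2}\|\phi\|_\infty.\label{semi}
\end{equation}

\begin{lemma}\label{bounds}
Let $\sum_jg_j\le\Lambda$. There are $R_0$ and $C$ such that, for $t\ge t_0$, every solution satisfies $\|u\|_\infty\le R_0$ and
\[
\|\nabla u\|_\infty+\|\Delta u\|_\infty+\|u_t\|_\infty+\|(\partial_t-\Delta)u_t\|_\infty\le C,
\]
the last term being taken for a.e.\ $t$. The function $u_t$ is continuous. For lattice systems, in addition, $\|\nabla^{i+1}u\|_\infty+\|\nabla^{i+1}u_t\|_\infty\le C_ih^{-i}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
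The control term is bounded by $\Lambda$ and its time derivative by $2\Lambda/\beta_0$. Choose $R_0>0$ with $\sgn(r)f(r)\le-\Lambda-1$ for $|r|\ge R_0$. By comparison, $|u|\le\max\{R_0,\|u_0\|_\infty-t\}$, so $|u|\le R_0$ for $t\ge t_0-1$. Each of the following steps costs an arbitrarily short further time.

The Duhamel formula and \eqref{semi} bound $\nabla u$. Maximal regularity bounds $u_t$ in $L^2$ on time strips of unit length. The time difference quotients of $u$ solve linear heat equations with uniformly bounded potentials and sources, so \eqref{semi} bounds them in $L^\infty$. Hence $u_t$ and $\Delta u$ are bounded. So is $(\partial_t-\Delta)u_t=f'(u)u_t+\sum_jg_j\dot\kappa_j$, which also makes $u_t$ continuous.

On $\T$ we continue by induction on $i$. By the bounds of lower order, the $i$-th spatial derivatives of $f(u)+KS\kappa$ and of $f'(u)u_t+KS\dot\kappa$ are at most $C_ih^{-i}$. Derivatives commute with $e^{-tA}$, and the Duhamel formula gains one more.
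\end{proof}

The next lemma is the perturbed energy argument for damped wave equations, cf.\ \cite{hz}.

\begin{lemma}\label{ode}
Let $E,V$ be locally absolutely continuous on $[t_1,\infty)$ and let $X,Y\ge0$. Suppose that, for constants $C_0\ge1$, $\delta\ge0$ and $\ep\le1/(4C_0^3)$,
\begin{gather*}
|V|\le C_0E,\qquad E\le C_0(X+Y),\\
\dot E\le-Y/C_0+\ep X+\delta,\qquad\dot V\le C_0Y-X/C_0+\delta\quad\text{a.e.}
\end{gather*}
Then $E(t)\le3E(t_1)e^{-\gamma(t-t_1)}+4\delta/\gamma$, where $\gamma=1/(6C_0^4)$.
\end{lemma}

\begin{proof}
The function $L=E+V/(2C_0^2)$ lies between $E/2$ and $3E/2$. It satisfies $\dot L\le-(X+Y)/(4C_0^3)+2\delta\le-\gamma L+2\delta$.
\end{proof}

\begin{lemma}\label{osc}
Let $\Omega$ be a smooth domain and $0<h\le1$. Let $\phi_t+A\phi=G$ on $[t-1,t]$, with $|\phi|+|G|\le C$. Then $\|\osc_h\phi(t)\|_1\le C(h\|\nabla\phi(t)\|_2+h^2)$.
\end{lemma}

\begin{proof}
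Write $\phi(t)=\phi_1+\phi_2$, where $\phi_1=\int_0^{h^2}e^{-\tau A}G(t-\tau)\,d\tau$. By \eqref{semi},
\[
\|\phi_1\|_\infty\le Ch^2,\qquad\|\nabla\phi_1\|_\infty\le Ch,\qquad\|\phi_2\|_{C^3}\le C+C\int_{h^2}^1\tau^{-3/2}d\tau\le C/h.
\]
Subtract from $\phi_2$ its mean, and extend it to $\R^d$ by an operator bounded in $H^1$ and in $C^3$. On a ball $B$ of radius $h$, the gradient $\nabla\phi_2$ is within $Ch$ of an affine map. Since all norms on affine maps are equivalent,
\[
\sup_B|\nabla\phi_2|\le\frac C{|B|}\int_B|\nabla\phi_2|+Ch .
\]
Multiply by $2h$ and integrate over the centres in $\Omega$. By the Poincar\'e inequality, this gives $\|\osc_h\phi_2\|_1\le C(h\|\nabla\phi_2\|_{L^2(\Omega)}+h^2)$. The bounds on $\phi_1$ complete the proof.
\end{proof}

\section{Concluding remarks}

Under \eqref{cond}, sign measurements and inertia cost a fine lattice system in the cube only a constant factor in long-time accuracy. The feedback law uses no model of the process: $f$ enters only through the admissible ranges of $K$, $\beta$ and $h$. The shape of the devices does matter. Gaps between them can limit the accuracy to the order $m^{-2/d}$, while the profile \eqref{univ} makes full use of the smoothness of the evenly extended reference.

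Several questions are not settled here. Optimality among all controls is proved only in the cube. The borderline cases $K=K_*$ and $\beta\sup f'=1$ are not treated, and Theorem~\ref{th4} does not exclude that devices with a nonconstant sum $\sum_jg_j$ tolerate a larger inertia. Finally, the relays are ideal, and the intermediate values $\bar\kappa_j$ correspond to infinitely fast switching. It would be of interest to find how much accuracy is lost when the switching frequency is limited.

\end{document}
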